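# A short proof that the learning coefficient of a two-dimensional shrinkage estimator has a single peak

Claude

*Autonomous unpublished manuscript*

*Shimomura and Ikeda studied an empirical Bayes estimator of a Gaussian covariance matrix with nearly equal eigenvalues. In two dimensions, they obtained an approximate formula for its learning coefficient and found numerically that the coefficient rises and then falls as the eigenvalues separate. This paper gives a short proof for the same setting: two variables, Stein's loss, and a relative eigenvalue gap $c/\sqrt N$ as the sample size $N$ tends to infinity. One exact identity and the central limit theorem give the coefficient and correct one factor in the earlier formula. Two integrations by parts then show that it has a single peak and tends to the value for distinct eigenvalues. We also give an elementary proof of the threshold rule for the estimator in two dimensions with $N\ge4$, and show that the rule fails in higher dimensions when $N\ge4$.*

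**Keywords:** Covariance matrix, Empirical Bayes, Learning coefficient, Stein's loss

## I. INTRODUCTION

The eigenvalues of a sample covariance matrix tend to be more dispersed than those of the population, particularly when the latter are close together [1]. Shrinkage estimators counter this effect by pulling the sample eigenvalues toward one another. For spiked matrices whose dimension grows with the sample size, the optimal shrinkage was determined by Donoho *et al.* [2].

In a fixed dimension $D$, one can give the eigenvectors a uniform prior, a model also used in recent work [3]. Shimomura and Ikeda [4] estimated the eigenvalues by maximizing the resulting marginal likelihood. Their main result concerns the learning coefficient of this estimator for $D=2$. It consists of a formula and the statement that the coefficient increases up to a critical gap and then decreases to the value for distinct eigenvalues.

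Their derivation is the only one we know. It uses zonal polynomials for the threshold of the estimator, the joint density of Wishart eigenvalues and eigenvectors, and a limit of Gauss hypergeometric functions. Some of its steps are approximations, and the shape of the curve is obtained numerically.

We need none of these tools. After a rescaling, the likelihood equation no longer contains $N$, and the amount of shrinkage is bounded by an absolute constant. The risk therefore follows from the central limit theorem for two linear combinations of the matrix entries. Its shape follows from the convexity of one Bessel function ratio, which we also prove.

Two statements of [4] require correction. First, the factor $A(c^2/4)$ in [4, (22)] must be replaced by $A(cd/4)$ inside the expectation. Second, parts (iii) and (iv) of [4, Proposition 1] are false in general. We give counterexamples, and we prove both parts for $D=2$, $N\ge4$, which covers everything the main result requires.

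Several ingredients are classical. Applying the central limit theorem to the matrix itself near a multiple eigenvalue goes back to Anderson [5] and Tyler [6]. The rescaled equation is the likelihood equation for a chi-squared noncentrality parameter [7]. The monotonicity and convexity of the Bessel ratio are due to Simpson and Spector [8], and Riccati equations are a standard tool for such ratios [9]. Our first integration by parts is Stein's unbiased risk estimate [10], and the second is a variation diminishing argument in the spirit of [11].

## II. PRELIMINARIES

Let $X_1,\dots,X_N$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^D$, where $N\ge D\ge2$. Write

$$S=\frac1N\sum_{i=1}^N X_iX_i^\top=U\,\mathrm{diag}(\ell_1,\dots,\ell_D)\,U^\top,\qquad T=\mathrm{tr}\,S,$$

with $U$ orthogonal and, almost surely, $\ell_1\ge\dots\ge\ell_D>0$.

For $\Lambda=\mathrm{diag}(\lambda_1,\lambda_2,\dots,\lambda_2)$ with $\lambda_1\ge\lambda_2>0$, the marginal likelihood $p(S|\Lambda)$ is the likelihood of $V\Lambda V^\top$ averaged over a uniformly distributed orthogonal matrix $V$. The estimator of [4] is $\hat\Sigma=U\hat\Lambda U^\top$, where $\hat\Lambda$ maximizes $p(S|\Lambda)$. Its error is measured by Stein's loss,

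$$\mathcal L(\Sigma,\hat\Sigma)=\mathrm{tr}(\Sigma^{-1}\hat\Sigma)-\log|\Sigma^{-1}\hat\Sigma|-D. \tag{1}$$

For $D=2$ and fixed $c\ge0$, let the ratio of the eigenvalues of $\Sigma$ be $1+c/\sqrt N$. The learning coefficient is

$$\kappa(c)=\lim_{N\to\infty}N\,E[\mathcal L(\Sigma,\hat\Sigma)]. \tag{2}$$

The loss (1) is twice a Kullback–Leibler divergence. This normalization agrees with [4, (18)] and the experiments there.

Let $I_j(z)=\frac1{2\pi}\int_0^{2\pi}e^{z\cos\theta}\cos j\theta\,d\theta$ be the modified Bessel functions. We use their power series and the relations $I_0'=I_1$ and $(zI_1)'=zI_0$. Put

$$A(z)=\frac{I_1(z)}{I_0(z)},\qquad q(z)=\frac z{A(z)}=2+\frac{z^2}4+O(z^4),$$

and note that $0<A<1$ for $z>0$. The following lemma is proved in the Appendix.

**Lemma 1.** *For $z>0$,*

$$q''>0,\qquad A<q'<1,\qquad q\,(1-A^2)<2. \tag{3}$$

Since $q>z$, it follows that $q$ increases from $2$ to $\infty$, and that $A\to1$ and $q'\to1$ as $z\to\infty$.

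With $z=ru>0$, the equation

$$u=rA(ru) \tag{4}$$

reads $q(z)=r^2$. It thus has a positive root exactly when $r>\sqrt2$, and the root is unique. Call it $u(r)$, and set $u(r)=0$ for $0\le r\le\sqrt2$. Then $u$ is continuous and $0\le u\le r$. For $r>\sqrt2$ we have $r^2-u^2=q(1-A^2)$. Hence the amount of shrinkage, $g(r)=r-u(r)$, satisfies

$$0<g(r)^2\le r^2-u(r)^2\le2\qquad(r>0). \tag{5}$$

## III. MAIN RESULTS

We first describe the estimator and then turn to its risk. The two propositions are proved in the Appendix.

Let $F(w)=E[\exp(w\,v^\top Sv)]$, where $S$ is fixed and $v$ is uniform on the unit sphere. This average is the function written ${}_1F_1(1/2;D/2;wS)$ in [4, 12], but we use only its definition.

**Proposition 2.** *Let $N\ge D\ge2$, let $S$ be positive definite, and put $w=\frac N2(\lambda_2^{-1}-\lambda_1^{-1})$.*

*(i) Up to a factor independent of $\Lambda$,*

$$p(S|\Lambda)\propto|\Lambda|^{-N/2}e^{-NT/(2\lambda_2)}F(w). \tag{6}$$

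*(ii) A maximizer exists, and every maximizer solves*

$$\lambda_1+(D-1)\lambda_2=T,\qquad \lambda_1=F'(w)/F(w). \tag{7}$$

*The solution $\lambda_1=\lambda_2=T/D$ is called trivial.*

*(iii) Every maximizer is a non-trivial solution if*

$$ND\sum_{i<j}(\ell_i-\ell_j)^2>(D-1)(D+2)T^2. \tag{8}$$

*(iv) Let $D=2$ and $N\ge4$. A non-trivial solution exists if and only if (8) holds. It is then unique and is the maximizer.*

The extra factor $1/N$ in [4, (12)] is a misprint, absent from the appendix of that paper. The proof of (iv) also gives the estimator explicitly, in a form equivalent to [4, Corollary 3].

**Corollary 3.** *Let $D=2$, $N\ge4$, and $\rho=(\ell_1-\ell_2)/T$. Then $\hat\lambda_{1,2}=\frac T2(1\pm\tau)$, where $\tau=0$ if $N\rho^2\le2$. Otherwise, $\tau$ is the unique root in $(0,1)$ of*

$$\tau=\rho\,A\!\left(\frac{N\rho\tau}{1-\tau^2}\right). \tag{9}$$

*In both cases, $0\le\tau\le\rho$.*

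In [4], condition (8) is claimed to be necessary, and a non-trivial solution to be a maximizer, without restriction on $D$ or $N$. The next proposition refutes both claims. It is not used elsewhere in the paper.

**Proposition 4.** *Suppose that $D\ge3$ and $N\ge\max(D,4)$, or that $D=2$ and $N\in\{2,3\}$. There is a positive definite $S$ for which (8) fails, (7) has a non-trivial solution, and the trivial solution is the only maximizer.*

We can now state the main result.

**Theorem 5.** *Let $D=2$.*

*(i) For every $c\ge0$, the limit (2) exists and equals*

$$\kappa(c)=3+\frac c2E\!\left[(d-e)A\!\left(\frac{cd}4\right)\right]-\frac14E[d^2-e^2]. \tag{10}$$

*Here $d>0$ has density $\frac d4\exp[-(c^2+d^2)/8]\,I_0(cd/4)$. The variable $e$ is zero for $d\le2^{3/2}$ and is the positive root of $e=dA(de/4)$ otherwise.*

*(ii) There is a $c_*\in(0,\infty)$ such that $\kappa$ is strictly increasing on $[0,c_*]$ and strictly decreasing on $[c_*,\infty)$. Moreover, $\kappa(0)<3<\kappa(c_*)$, and $\kappa(c)\to3$ as $c\to\infty$.*

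### A) Value of the learning coefficient

We prove Theorem 5(i). The risk is unchanged by rotating or rescaling $\Sigma$, so take $\Sigma=\mathrm{diag}(\lambda_1,1)$ with $\lambda_1=1+c/\sqrt N$.

The determinant $|N\Sigma^{-1}S|$ is distributed as a product of independent $\chi^2_N$ and $\chi^2_{N-1}$ variables [13, Section 3.2]. Since $E[S]=\Sigma$ and $E[\log\chi_n^2]=\log n-1/n+O(n^{-2})$, we obtain the usual value for the sample covariance matrix,

$$N\,E[\mathcal L(\Sigma,S)]\to3. \tag{11}$$

To compare $\hat\Sigma$ with $S$, let $N\ge4$ and write

$$S=\frac T2(I+\rho J),\qquad\hat\Sigma=\frac T2(I+\tau J),\qquad J=\begin{bmatrix}\cos\theta_N&\sin\theta_N\\ \sin\theta_N&-\cos\theta_N\end{bmatrix}.$$

Rescale the two gaps as

$$r_N=\rho\sqrt{\frac N{1-\tau^2}},\qquad u_N=\tau\sqrt{\frac N{1-\tau^2}}.$$

If $\tau>0$, then (9) becomes exactly (4). If $\tau=0$, then $r_N\le\sqrt2$. In either case, $u_N=u(r_N)$. Furthermore,

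$$\mathrm{tr}(\Sigma^{-1}J)=-\frac{c\cos\theta_N}{\lambda_1\sqrt N},\qquad \frac{|S|}{|\hat\Sigma|}=\frac{1-\rho^2}{1-\tau^2}=1-\frac{r_N^2-u_N^2}N.$$

Substitution in (1) gives the exact identity

$$N\big[\mathcal L(\Sigma,\hat\Sigma)-\mathcal L(\Sigma,S)\big]
=c\,\frac{T\sqrt{1-\tau^2}}{2\lambda_1}\,g(r_N)\cos\theta_N+N\log\!\left(1-\frac{r_N^2-u(r_N)^2}N\right). \tag{12}$$

Now $S=\Sigma^{1/2}W\Sigma^{1/2}$, where $W$ is the sample covariance matrix of standard normal vectors. Thus $T\to2$ in $L^2$, and the central limit theorem for $W$ gives

$$\sqrt N\,T\rho\,(\cos\theta_N,\sin\theta_N)=\sqrt N\,(S_{11}-S_{22},\,2S_{12})\Rightarrow\mathcal N((c,0),4I).$$

In particular, $\tau\le\rho\to0$ in probability. With $\mu=c/2$, it follows that

$$r_N(\cos\theta_N,\sin\theta_N)\Rightarrow r(\cos\theta,\sin\theta)\sim\mathcal N((\mu,0),I).$$

The factor $T\sqrt{1-\tau^2}/(2\lambda_1)$ in (12) tends to $1$ in $L^1$. By (5), the last term of (12) is $-(r_N^2-u_N^2)+O(1/N)$ uniformly. Also by (5), $g(r)\cos\theta$ and $r^2-u(r)^2$ are bounded continuous functions on the plane. We may therefore take expectations in (12) and pass to the limit. Together with (11), this yields

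$$\kappa=3+2\mu E[g(r)\cos\theta]-E[r^2-u(r)^2]. \tag{13}$$

The density of $(r,\theta)$ is $\frac r{2\pi}\exp[-(r^2+\mu^2)/2+\mu r\cos\theta]$. Integrating it over $\theta$ against $1$ and $\cos\theta$ gives, respectively,

$$p_\mu(r)=re^{-(r^2+\mu^2)/2}I_0(\mu r),\qquad k_\mu(r)=re^{-(r^2+\mu^2)/2}I_1(\mu r). \tag{14}$$

Hence $r$ has density $p_\mu$, and $E[\cos\theta\,|\,r]=A(\mu r)$. Setting $d=2r$ and $e=2u(r)$ turns (13) into (10). ∎

This also shows that the correction to [4] is necessary. As $c\to0$, the middle term of (10) is asymptotic to $c^2E[d(d-e)]/16$, where the expectation is taken at $c=0$ and is positive. Its counterpart in [4], $\frac c2A(c^2/4)E[d-e]$, is $O(c^3)$.

### B) Shape of the learning coefficient

We prove Theorem 5(ii). Differentiating (14) gives

$$\mu k_\mu=\partial_rp_\mu+(r-1/r)p_\mu,\qquad \partial_\mu p_\mu=rk_\mu-\mu p_\mu=-\partial_rk_\mu. \tag{15}$$

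*Step 1: the risk as an average.* Define $h=g^2-2g'-2g/r$ for $r\ne\sqrt2$. For $r>\sqrt2$, put $z=ru$. Differentiating $q(z)=r^2$ gives $u'+u/r=2/q'(z)$. Since $u/r=A(z)$, Lemma 1 yields

$$g'=1+A(z)-2/q'(z)<0.$$

We also obtain

$$h(r)=\begin{cases}r^2-4,& r<\sqrt2,\\ g(r)^2+4/q'(z)-4,& r>\sqrt2.\end{cases} \tag{16}$$

On $(0,\sqrt2)$, we have $h<0$ and $h'>0$. On $(\sqrt2,\infty)$, Lemma 1 and $g'<0$ give $h>0$ and $h'<0$. Moreover, $h\to0$ at infinity, because $q'\to1$ and $g=(r^2-u^2)/(r+u)\le2/r$.

The function $g$ is bounded and continuous, and it is smooth and monotone on each side of $\sqrt2$. Thus it is absolutely continuous, and $h$ is locally integrable. By (15) and integration by parts,

$$\mu E[g(r)\cos\theta]=\mu\int_0^\infty gk_\mu\,dr=\int_0^\infty(rg-g'-g/r)\,p_\mu\,dr.$$

Since $r^2-u^2=2rg-g^2$, equation (13) becomes

$$\kappa=3+\int_0^\infty h\,p_\mu\,dr. \tag{17}$$

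*Step 2: the two ends.* By (5) and (13), $\kappa(0)<3$. As $\mu\to\infty$, the density $p_\mu$ tends to zero uniformly on bounded intervals, so (17) gives $\kappa\to3$. From the signs of $h$,

$$e^{\mu^2/2}(\kappa-3)\ge I_0(2\mu)\int_2^\infty h(r)\,re^{-r^2/2}dr-4I_0(\sqrt2\mu).$$

Since $(\log I_0)'=A\to1$, the ratio $I_0(2\mu)/I_0(\sqrt2\mu)$ tends to infinity. Hence $\kappa>3$ for large $\mu$. Consequently, $d\kappa/d\mu$ takes both signs on $(0,\infty)$.

*Step 3: a single sign change.* For $\mu>0$, put $m_\mu(r)=k_\mu(r)/k_\mu(\sqrt2)$. The Gaussian tails allow us to differentiate (17) under the integral, and (15) gives

$$\psi(\mu):=\frac{d\kappa/d\mu}{k_\mu(\sqrt2)}=-\int_0^\infty h\,\partial_rm_\mu\,dr.$$

From $zI_1'/I_1=q-1$, we get

$$\mu\,\partial_\mu\log m_\mu(r)=q(\mu r)-q(\sqrt2\mu).$$

For $\nu>\mu$, the difference $M=m_\nu-m_\mu$ therefore has the sign of $r-\sqrt2$, which is opposite to the sign of $h'$. Integrating by parts on each side of $\sqrt2$,

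$$\psi(\nu)-\psi(\mu)=-\int_0^\infty hM'\,dr=\int_0^\infty h'M\,dr<0.$$

The boundary terms vanish at $0$, at $\infty$, and to the left of $\sqrt2$, where $h$ is bounded and $M\to0$. To the right of $\sqrt2$, the term vanishes because $M=O(r-\sqrt2)$ and $(r-\sqrt2)h(r)\le\int_{\sqrt2}^rh\to0$.

Thus $\psi$ is strictly decreasing. By Step 2, it changes sign exactly once, from positive to negative. This proves (ii). ∎

## IV. DISCUSSION

The simplification comes from identity (12). The scaled excess loss is, up to a negligible error, a bounded continuous function of an asymptotically normal vector. No finite-sample eigenvalue density is therefore needed, and no independence has to be assumed.

Formula (16) also explains the peak. In the average (17), observations for which the estimator merges the eigenvalues contribute negatively, and all others contribute positively. The positive contribution is largest just above the threshold and fades as the gap grows.

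Like the formula in [4], Theorem 5 concerns $D=2$ and the limit $N\to\infty$. In higher dimensions, Proposition 4 shows that a test at the trivial solution cannot in general detect all other solutions. The counterexample was suggested by the discontinuous isotropic–nematic transition of liquid crystals, which involves a similar average over the sphere [14]. Among the pairs $N\ge D\ge2$, we leave the threshold rule undecided only for $D=N=3$.

## APPENDIX

### Proof of Lemma 1

The Bessel relations give the first equation below, and differentiation gives the other two:

$$zq'=z^2+2q-q^2,\qquad zq''=2z+q'-2qq',\qquad zq'''=2(1-q'^2)-2qq''. \tag{A.1}$$

We have $q'(0)=0$ and $q''(0)=1/2$. Suppose there is a first $z>0$ at which $q'=1$ or $q''=0$. At that point, $q>2$, $0<q'\le1$, and $q''\ge0$.

If $q'=1$, the first equation gives $(q-1)^2=z^2-z+1>(z-\frac12)^2$. Then $zq''=2z+1-2q<0$, a contradiction. Otherwise $q'<1$ and $q''=0$, so $q'''>0$. This is impossible because $q''>0$ to the left. Hence $q''>0$ and $0<q'<1$ for all $z>0$.

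Dividing the first equation by $q$ gives $q(1-A^2)=2-Aq'<2$.

Finally, put $y=q'-A$. From $zq''=q'-2qy$ and $zA'=A-A^2q'$, we get

$$(zI_1^2y)'=I_1^2\,[zy'+(2q-1)y]=I_1^2A^2q'>0.$$

Since $zI_1^2y$ vanishes at $0$, we conclude that $y>0$. ∎

### Proof of Proposition 2 and Corollary 3

(i) The first column $v$ of $V$ is uniform on the sphere, and

$$V\Lambda^{-1}V^\top=\lambda_2^{-1}I-(\lambda_2^{-1}-\lambda_1^{-1})vv^\top.$$

Insert this in the Gaussian likelihood $|\Lambda|^{-N/2}\exp[-\frac N2\mathrm{tr}(V\Lambda^{-1}V^\top S)]$ and average over $v$.

(ii) This likelihood is at most $\prod_{i=1}^D\lambda_i^{-N/2}e^{-N\ell_D/(2\lambda_i)}$. Each factor is bounded and vanishes as $\lambda_i\to0$ or $\infty$, so the maximum is attained. Let $f$ be the logarithm of the right side of (6), and let $K=\log F$. Then

$$\frac{\partial f}{\partial(\lambda_1^{-1})}=\frac N2[\lambda_1-K'(w)],\qquad
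\frac{\partial f}{\partial(\lambda_2^{-1})}=\frac N2[(D-1)\lambda_2-T+K'(w)]. \tag{A.2}$$

This proves (7) for a maximizer with $\lambda_1>\lambda_2$. A maximizer with $\lambda_1=\lambda_2=\lambda$ maximizes $\lambda^{-ND/2}e^{-NT/(2\lambda)}$, so $\lambda=T/D$. It also solves (7), since $K'(0)=E[v^\top Sv]=T/D$.

(iii) By (ii), we may restrict $f$ to $\lambda_1=x$, $\lambda_2=(T-x)/(D-1)$, with $T/D\le x<T$. On this segment, (A.2) gives

$$\frac{df}{dx}=w'(x)H(x),\qquad H(x)=K'(w(x))-x,\qquad w(x)=\frac N2\left(\frac{D-1}{T-x}-\frac1x\right). \tag{A.3}$$

Here $w'>0$, and the solutions of (7) are the zeros of $H$.

Put $\Delta=\sum_{i<j}(\ell_i-\ell_j)^2$. The moments $E[v_i^2v_j^2]=(1+2\delta_{ij})/(D(D+2))$ give

$$K''(0)=\mathrm{Var}(v^\top Sv)=\frac{2\Delta}{D^2(D+2)}.$$

Since $w'(T/D)=ND^3/(2(D-1)T^2)$,

$$H'(T/D)=\frac{ND\Delta}{(D-1)(D+2)T^2}-1. \tag{A.4}$$

Under (8) this is positive. Then $f$ increases to the right of the trivial solution, which cannot be a maximizer.

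(iv) For $D=2$, the variable $v^\top Sv$ is distributed as $\frac T2(1+\rho\cos\theta)$ with $\theta$ uniform. Hence $F(w)=e^{wT/2}I_0(wT\rho/2)$. Setting $x=\frac T2(1+\tau)$, we find

$$H=\frac T2[\rho A(z)-\tau],\qquad z=\frac{N\rho\tau}{1-\tau^2}.$$

Thus (7) is equivalent to (9), and there is no non-trivial solution if $\rho=0$.

Let $\rho,\tau>0$. Apply the increasing map $t\mapsto N\rho t/(1-t^2)$ to both $\rho A(z)$ and $\tau$. This shows that $H$ has the sign of $N\rho^2A-z(1-\rho^2A^2)$. Dividing by $z$,

$$\mathrm{sign}\,H=\mathrm{sign}\,[\rho^2\varphi(z)-1],\qquad\varphi=A^2+N/q. \tag{A.5}$$

As $\tau$ runs over $(0,1)$, $z$ runs over $(0,\infty)$. We have $\varphi(0)=N/2$ and $\varphi(\infty)=1$. By Lemma 1,

$$z(1-Aq')<z(1-A^2)<2A<2q'.$$

For $N\ge4$, therefore,

$$q^2\varphi'=2z(1-Aq')-Nq'<(4-N)q'\le0.$$

Since $\rho<1$, the equation $\varphi=\rho^{-2}$ has exactly one positive root if $N\rho^2>2$, and none otherwise. This inequality is (8) for $D=2$. Together with (ii) and (iii), this proves (iv) and Corollary 3. ∎

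### Proof of Proposition 4

By (A.3), it suffices to find an $S$ violating (8) for which $H\le0$ everywhere, $H<0$ just to the right of $T/D$, and $H$ has a further zero.

Let $D=2$ and $N\in\{2,3\}$. Then $\varphi(z)=N/2+(4-N)z^2/16+O(z^4)$ and $\varphi(\infty)=1\le N/2$. Hence $\varphi$ attains a maximum greater than $N/2$. Choose $\rho^{-2}=\max\varphi$ and apply (A.5).

Now let $D\ge3$ and $N\ge\max(D,4)$. Take

$$S=\mathrm{diag}(1+(D-1)a,\,1-a,\dots,1-a),\qquad 0\le a\le a_0:=\sqrt{\frac{D+2}{ND}}<1,$$

and write $H_a$ for the corresponding $H$. Here $T=D$, and (A.4) gives $H_a'(1)=a^2/a_0^2-1$, so (8) fails.

We have $v^\top Sv=1-a+Dav_1^2$ and $E[v_1^{2j}]=\prod_{i=0}^{j-1}(2i+1)/(D+2i)$. It follows that

$$K''(0)=\frac{2a^2(D-1)}{D+2},\qquad K'''(0)=\frac{8a^3(D-1)(D-2)}{(D+2)(D+4)}.$$

At $a=a_0$, we have $K''(0)w'(1)=1$, and hence

$$H_{a_0}''(1)=\frac{K'''(0)}{K''(0)^2}+\frac{w''(1)}{w'(1)}=\frac{2(D-2)}{D-1}\left(\frac{D+2}{a_0(D+4)}-1\right).$$

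This is positive because $ND(D+2)\ge4D(D+2)>(D+4)^2$.

Put $x_0=1+(D-1)a_0<D$. Since $K'\le\ell_1\le x_0$, every $H_a$ is negative for $x>x_0$. The function $G_a(x)=H_a(x)/(x-1)$, extended by $G_a(1)=H_a'(1)$, is continuous on $[0,a_0]\times[1,x_0]$. Its maximum over $x$ is $-1$ at $a=0$ and is positive at $a=a_0$. This maximum therefore equals $0$ for some $a\in(0,a_0)$. As $G_a(1)<0$, it is attained at some $x>1$, and this $H_a$ has the required properties. ∎
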